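# On the Uniqueness of Generation in Electricity Markets with Storage: Chains, Durations, and an Exact Horizon-Free Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study competitive spot markets with linear production costs, strictly decreasing demand, and lossy storages that have time-independent bounds and start at a common fraction of their capacities. Grübel et al. (2020) prove uniqueness of generation under a condition that excludes a set of cost ratios growing with the time horizon. We weaken their assumptions and determine which ratios actually matter. If all storages have the same efficiency $e$ and there are $n$ different ratios of capacity to power, only the cost ratios $e^m$ with $|m|\le 2^n-1$ have to be excluded, however long the horizon is. This bound is attained. If two efficiencies differ, every product of integer powers of the efficiencies, other than 1, causes multiplicity in some market. For positive costs, these results give a condition on costs and efficiencies that is necessary and sufficient for the total generation at each cost level to be unique for all horizons, capacities, and demands.

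*Mathematics Subject Classification.* 90C25, 90C35, 91B24.

*Key words and phrases.* Electricity markets, Storage, Competitive equilibria, Uniqueness, Network flows.

## 1. Introduction

Storages let producers compete across trading periods. A unit generated at cost $c$ and passed through a storage of efficiency $e$ can replace generation of cost $c/e$ at another time. With several storages such substitutions can be composed, so producers with very different costs may become perfect substitutes. The market then does not determine their output. This matters for statements about fuel use and emissions, and for multilevel models whose lower level is a spot market.

The closest earlier result, and to our knowledge the strongest a priori one, is Theorem 3.11 of Grübel et al. (2020). It concerns initially empty storages with efficiencies $e_k$, $k\in K$, a set $T$ of periods, and strictly decreasing demand functions, and it assumes positive prices and demands. Generation is then unique if no two variable costs, taken over all producers and periods, differ by a factor

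$$\Pi(\nu):=\prod_{k\in K}e_k^{\nu_k}\qquad\text{with}\quad \nu\in\mathbb Z^K,\quad \|\nu\|_1\le |T|-1. \tag{1}$$

Their examples show that factors with $\|\nu\|_1\le2$ can cause multiplicity, but leave open which of the others can. Since $\nu=0$ is included, the theorem also does not cover costs that are constant over time.

Our contribution has three parts.

First, we prove a stronger uniqueness theorem (Theorem 3.5 and Corollary 3.6). It allows any common initial filling fraction and repeated costs, and for nonzero costs it needs no assumption on prices or demands. Call the ratio of a storage's capacity to its power its *duration*. If all storages have efficiency $e$ and there are $n$ different durations, only the factors $e^m$ with $|m|\le2^n-1$ matter, independently of the horizon. For two storages with arbitrary efficiencies, the factors that matter between periods $t$ and $t'$ satisfy $\|\nu\|_1\le|t-t'|+2$.

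Second, we construct matching markets with multiple equilibria (Theorem 4.7). The bound $2^n-1$ is attained for every $e$ and $n$. If the efficiencies are not all equal, every factor $\Pi(\nu)\neq1$ causes multiplicity in a market with $O(\|\nu\|_1)$ periods, where the constant depends on the efficiencies.

Third, we combine both directions (Theorem 4.6). Let

$$\Gamma_\infty:=\begin{cases}\{e^m: m\in\mathbb Z,\ |m|\le 2^{|K|}-1\}&\text{if } e_k=e\text{ for all }k\in K,\\ \{\Pi(\nu):\nu\in\mathbb Z^K\}&\text{otherwise.}\end{cases} \tag{2}$$

For given efficiencies and positive cost levels, the total generation at each level is unique for all horizons, capacities, and demands if and only if no two different levels have their ratio in $\Gamma_\infty$. For one fixed horizon, our a priori condition is sufficient, and we do not claim that it is necessary.

Let us comment on further related work. Uniqueness of competitive equilibria on networks without storages is analyzed in Grimm et al. (2017), Krebs, Schewe, and Schmidt (2018), and Krebs and Schmidt (2018). For strategic storages with price impact, uniqueness results are given in Cruise et al. (2018) and Jiang et al. (2026). Durations are known to govern the scheduling of storage fleets; see Evans et al. (2019) and Zachary et al. (2021).

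We use two classical tools. One is the rescaling of a lossy network by node prices, which is standard for generalized flows; see, e.g., Végh (2014). The other is the lattice argument of Topkis (1978), which we use to compare storages of different durations. A related comparison appears in Cruise et al. (2018), where the levels of competing stores are ordered by their capacities.

Section 2 states the model. Section 3 contains the uniqueness results, and Section 4 contains the constructions and the characterization. Section 5 concludes.

## 2. An Equilibrium Model with Storage Operators

We use the model of Grübel et al. (2020). The periods are $T=\{0,\dots,t^e\}$, and $I$, $J$, and $K$ are finite nonempty sets of consumers, producers, and storages. All agents take the prices $\pi_t$ as given.

Producer $j$ has variable costs $c_{t,j}$ and capacity $\bar y_j>0$. It maximizes $\sum_t(\pi_t-c_{t,j})y_{t,j}$ subject to $0\le y_{t,j}\le\bar y_j$. Consumer $i$ has inverse demand functions $p_{t,i}$ and maximizes $\sum_t\big(\int_0^{d_{t,i}}p_{t,i}(x)\,\mathrm dx-\pi_td_{t,i}\big)$ subject to $d_{t,i}\ge0$.

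Storage $k$ has efficiency $e_k\in(0,1)$, capacity $\bar\ell_k>0$, power $\bar s_k>0$, and duration $\rho_k:=\bar\ell_k/\bar s_k$. Its operator solves

$$\begin{aligned}\max\quad&\sum_{t\in T}\pi_t(s^{\rm d}_{t,k}-s^{\rm c}_{t,k})\\ \text{s.t.}\quad&\ell_{t,k}=\ell_{t-1,k}+e_ks^{\rm c}_{t,k}-s^{\rm d}_{t,k},\quad t\in T,\\ &0\le\ell_{t,k}\le\bar\ell_k,\quad 0\le s^{\rm c}_{t,k},\,s^{\rm d}_{t,k}\le\bar s_k,\quad t\in T.\end{aligned} \tag{3}$$

In an equilibrium, all agents act optimally and the market clears:

$$\sum_{i\in I}d_{t,i}=\sum_{j\in J}y_{t,j}+\sum_{k\in K}(s^{\rm d}_{t,k}-s^{\rm c}_{t,k}),\quad t\in T. \tag{4}$$

The following assumptions hold throughout.

**Assumption 1.** *Every $p_{t,i}$ is continuous and strictly decreasing.*

**Assumption 2.** *There is a $\theta\in[0,1]$ with $\ell_{-1,k}=\theta\bar\ell_k$ for all $k\in K$.*

Consider the maximization of the welfare $\sum_{t,i}\int_0^{d_{t,i}}p_{t,i}(x)\,\mathrm dx-\sum_{t,j}c_{t,j}y_{t,j}$ subject to (4) and the constraints of all agents. The objective is concave and differentiable, and the feasible set is a nonempty polytope. The KKT conditions are the equilibrium conditions, with $\pi$ as the multiplier of (4); cf. Theorems 2.1 and 2.2 of Grübel et al. (2020).

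We call a maximizer $z=(y,d,s^{\rm c},s^{\rm d},\ell)$ a *solution*. A quantity is *unique* if it has the same value in all solutions. Solutions exist, and $d$ is unique by strict concavity.

The multipliers of one solution of a concave program are multipliers of every solution. We can therefore fix one equilibrium price vector $\pi$. A feasible point is a solution if and only if every agent acts optimally at $\pi$. For producers this means

$$\pi_t>c_{t,j}\Rightarrow y_{t,j}=\bar y_j,\qquad \pi_t<c_{t,j}\Rightarrow y_{t,j}=0. \tag{5}$$

For storage $k$, let $\delta_{t,k}$ be the multiplier of the equation in (3) and put $\delta_{t^e+1,k}:=0$. The complementarity conditions read

$$\pi_t<e_k\delta_{t,k}\Rightarrow s^{\rm c}_{t,k}=\bar s_k,\qquad \pi_t>e_k\delta_{t,k}\Rightarrow s^{\rm c}_{t,k}=0, \tag{6a}$$

$$\pi_t>\delta_{t,k}\Rightarrow s^{\rm d}_{t,k}=\bar s_k,\qquad \pi_t<\delta_{t,k}\Rightarrow s^{\rm d}_{t,k}=0, \tag{6b}$$

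$$\delta_{t+1,k}>\delta_{t,k}\Rightarrow\ell_{t,k}=\bar\ell_k,\qquad \delta_{t+1,k}<\delta_{t,k}\Rightarrow\ell_{t,k}=0. \tag{6c}$$

By linear programming duality, a feasible operation that satisfies (6) for some $\delta_k$ is optimal. Conversely, there is a $\delta_k$ with which all optimal operations satisfy (6), and we fix one for every $k$. After division by $\bar s_k$, Problem (3) depends on $k$ only through $e_k$ and $\rho_k$. We thus choose *the same multipliers for storages with the same efficiency and duration*.

## 3. Uniqueness of Generation

The fleet of storages is *homogeneous* if all efficiencies have a common value $e$, and *heterogeneous* otherwise. Let $n$ be the number of different durations. Put $N(t,t):=1$ and, for $t\ne t'$,

$$N(t,t'):=\begin{cases}\min\{|T|,\,|t-t'|+3\}&\text{if }|K|\le2,\\ |T|&\text{if }|K|\ge3.\end{cases}$$

Let $\Gamma(t,t')$ be the set of all $\Pi(\nu)$, $\nu\in\mathbb Z^K$, with

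$$\|\nu\|_1\le N(t,t')-1,\qquad\|\nu\|_\infty\le N(t,t')/2, \tag{7}$$

where for a homogeneous fleet we also require

$$\Big|\sum_{k\in K}\nu_k\Big|\le2^n-1. \tag{8}$$

Two different pairs $(t,j),(t',j')\in T\times J$ are *tied* if $c_{t',j'}=\gamma c_{t,j}$ for some $\gamma\in\Gamma(t,t')$. This relation is symmetric. We show that generation can only be exchanged between tied pairs.

Fix two solutions $z$ and $\tilde z$, and write $\Delta y=\tilde y-y$ and so on. A *chain* from $t_0$ to $t_m$, $m\ge0$, consists of pairwise distinct periods $t_0,\dots,t_m$ with nonzero prices and of storages $k_1,\dots,k_m$. Its $i$th *step* covers the set $T_i$ of all periods between $t_{i-1}$ and $t_i$, both included. We require the following.

- **(C1)** Different steps of the same storage cover disjoint sets.
- **(C2)** $\Delta\ell_{u,k_i}\ne0$ whenever $u,u+1\in T_i$. By (6c), the multiplier of storage $k_i$ then has a constant value $v_i$ on $T_i$.
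- **(C3)** $\pi_{t_{i-1}},\pi_{t_i}\in\{e_{k_i}v_i,\,v_i\}$.

A chain need not be monotone in time.

**Lemma 3.1.** *Let $S\subseteq T\times J$ satisfy $\sum_{(t,j)\in S}c_{t,j}\Delta y_{t,j}\ne0$. Then there are $(t,j)\in S$ and $(t',j')\notin S$ with $c_{t,j}=\pi_t$ and $c_{t',j'}=\pi_{t'}$, and there is a chain from $t$ to $t'$.*

*Proof.* Let $G$ be the directed multigraph whose nodes are a root $o$, the periods $t$, and the storage nodes $(t,k)$. Its arcs and a flow $f$ on them are given in Table 1.

**Table 1.** The graph $G$ and the flow $f$.

| Arc | Variable | Flow | The arc is *tight* if |
|---|---|---|---|
| $o\to t$, one for each $j$ | $y_{t,j}$ | $\pi_t\Delta y_{t,j}$ | $\pi_t=c_{t,j}$ |
| $t\to(t,k)$ | $s^{\rm c}_{t,k}$ | $\pi_t\Delta s^{\rm c}_{t,k}$ | $\pi_t=e_k\delta_{t,k}$ |
| $(t,k)\to t$ | $s^{\rm d}_{t,k}$ | $\pi_t\Delta s^{\rm d}_{t,k}$ | $\pi_t=\delta_{t,k}$ |
| $(t,k)\to(t+1,k)$, $t<t^e$ | $\ell_{t,k}$ | $\delta_{t,k}\Delta\ell_{t,k}$ | $\delta_{t,k}=\delta_{t+1,k}$ |

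By (5) and (6), the variable of an arc can differ between $z$ and $\tilde z$ only if the arc is tight. Moreover, $\delta_{t^e,k}\Delta\ell_{t^e,k}=0$.

Take the difference of (4) for the two solutions and multiply it by $\pi_t$. Since $\Delta d=0$, this gives flow conservation at $t$. Likewise, the difference of the equations in (3), multiplied by $\delta_{t,k}$, gives conservation at $(t,k)$. Conservation at $o$ follows, so $f$ is a circulation.

By the flow decomposition theorem (Ahuja et al. 1993, Section 3.5), $f$ is a sum of flows around simple cycles. Each cycle traverses only arcs with nonzero flow, forward if the flow is positive and backward if it is negative.

The sum in the statement is the total flow on the generation arcs belonging to $S$. A cycle contains either no generation arc or two, which it traverses in opposite directions. Hence some cycle contains the arcs of a pair $(t,j)\in S$ and a pair $(t',j')\notin S$. Both arcs are tight.

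Deleting $o$ from this cycle leaves a simple path from $t$ to $t'$. Let $t_0,\dots,t_m$ be its period nodes. Their prices are nonzero because the adjacent flows are nonzero. Between $t_{i-1}$ and $t_i$, the path visits exactly the nodes $(u,k_i)$, $u\in T_i$, of one storage $k_i$. Simplicity of the path gives (C1), the nonzero flows give (C2), and tightness gives (C3). □

**Lemma 3.2.** *For every chain from $t$ to $t'$ there is a $\nu$ satisfying (7) with $\pi_{t'}=\Pi(\nu)\pi_t$.*

*Proof.* By (C3), step $i$ multiplies the price by $1$, $e_{k_i}$, or $1/e_{k_i}$. By (C1), consecutive steps belong to different storages. We obtain a $\nu$ with $\|\nu\|_1\le m$ and $\|\nu\|_\infty\le(m+1)/2$. It remains to show $m+1\le N(t,t')$. Since the periods of a chain are distinct, this is clear if $t=t'$ or $|K|\ge3$.

Let $|K|\le2$ and, without loss of generality, $t<t'$. For $0<i<m$, the steps $i$ and $i+1$ cover $t_i$ and use both storages. By (C1), no other step covers $t_i$.

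Suppose that $t_h<t_i<t$ for two periods of the chain. One of the subchains $t_0,\dots,t_h$ and $t_h,\dots,t_m$ does not contain $t_i$. It has periods on both sides of $t_i$, so one of its steps covers $t_i$, which is a contradiction. Thus at most one period of the chain precedes $t$. Symmetrically, at most one follows $t'$. Hence $m+1\le t'-t+3$. □

For homogeneous fleets there is a further restriction. The multiplier of a storage can only change when all storages of at most the same duration are at a bound.

**Lemma 3.3.** *Let $e_k=e_{k'}$, $\rho_{k'}\le\rho_k$, and $u<t^e$. Every optimal operation of storage $k'$ satisfies*

$$\delta_{u+1,k}<\delta_{u,k}\Rightarrow\ell_{u,k'}=0,\qquad\delta_{u+1,k}>\delta_{u,k}\Rightarrow\ell_{u,k'}=\bar\ell_{k'}.$$

*Proof.* For $\xi\in[-1,e_k]$, define the concave function

$$r_t(\xi):=\max\{\pi_t(b-a): a,b\in[0,1],\ e_ka-b=\xi\},$$

and put $r_t:=-\infty$ elsewhere. For $x=(x_{-1},\dots,x_{t^e})$ let $R(x):=\sum_{t\in T}r_t(x_t-x_{t-1})$. Let $X(\rho)$ be the set of all $x$ with entries in $[0,\rho]$ and $x_{-1}=\theta\rho$. The vectors $\ell_k/\bar s_k$ of the optimal operations of $k$ are exactly the maximizers of $R$ on $X(\rho_k)$. The same holds for $k'$ with the same function $R$.

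Denote the componentwise maximum and minimum by $\vee$ and $\wedge$. In each period, the increments of $x\vee x'$ and $x\wedge x'$ lie between those of $x$ and $x'$ and have the same sum. Concavity yields

$$R(x\vee x')+R(x\wedge x')\ge R(x)+R(x'). \tag{9}$$

Let $x$ and $x'$ be maximizers for $k$ and $k'$. Then $x\vee x'\in X(\rho_k)$ and $x\wedge x'\in X(\rho_{k'})$, so both are maximizers by (9). If $\delta_{u+1,k}<\delta_{u,k}$, then (6c) gives $(x\vee x')_u=0$, and hence $x'_u=0$.

For the second claim, put $\sigma:=\rho_k-\rho_{k'}$ and let $x'':=x'+\sigma$ componentwise. Adding a constant does not change $R$. We have $x''_{-1}\ge x_{-1}$, so $x\wedge x''\in X(\rho_k)$ and $(x\vee x'')-\sigma\in X(\rho_{k'})$. By (9), both are maximizers. If $\delta_{u+1,k}>\delta_{u,k}$, then (6c) gives $(x\wedge x'')_u=\rho_k$, and hence $x'_u=\rho_{k'}$. □

**Lemma 3.4.** *Suppose the fleet is homogeneous. For every chain from $t$ to $t'$ we have $\pi_{t'}=e^\mu\pi_t$ with an integer $|\mu|\le2^n-1$.*

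*Proof.* A storage, and each of its steps, has *rank* $r$ if its duration is the $r$th smallest of the $n$ values. We prove by induction on $r$ that $|\mu|\le2^r-1$ for chains whose steps all have rank at most $r$. For $r=0$ there is no step and $\mu=0$.

Let $r\ge1$. We may assume that a step of rank $r$ exists. Let $i$ be the first and $i'$ the last such step. All storages of rank $r$ have the same multipliers, which we denote by $\delta^*_u$.

Consecutive steps share a period. Thus $U:=T_i\cup\dots\cup T_{i'}$ is an interval, and any two periods $u,u+1\in U$ lie in a common $T_h$ with $i\le h\le i'$. Storage $k_h$ has rank at most $r$, and $\Delta\ell_{u,k_h}\ne0$ by (C2). Lemma 3.3 therefore implies $\delta^*_{u+1}=\delta^*_u$. So $\delta^*$ has a constant value $v$ on $U$.

By (C3), both $\pi_{t_{i-1}}$ and $\pi_{t_{i'}}$ belong to $\{ev,v\}$. The steps $i,\dots,i'$ together thus contribute at most one to $|\mu|$. The subchains before and after them have only steps of rank at most $r-1$. Hence $|\mu|\le2(2^{r-1}-1)+1=2^r-1$. □

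These lemmas yield our main uniqueness theorem.

**Theorem 3.5.** *Suppose Assumptions 1 and 2 hold. Let $S\subseteq T\times J$ be such that no pair in $S$ is tied to a pair outside $S$. Then $\sum_{(t,j)\in S}c_{t,j}y_{t,j}$ is unique.*

*Proof.* Otherwise, Lemma 3.1 provides $(t,j)\in S$, $(t',j')\notin S$, and a chain between their periods. By Lemma 3.2, $c_{t',j'}=\Pi(\nu)c_{t,j}$ for some $\nu$ satisfying (7). For a homogeneous fleet, $\sum_k\nu_k$ equals the exponent $\mu$ of Lemma 3.4, so (8) holds as well. The two pairs are therefore tied, which is a contradiction. □

**Corollary 3.6.** *Suppose Assumptions 1 and 2 hold and no two pairs with nonzero costs are tied. Suppose also that $\pi_t\ne0$ in every period in which some producer has cost zero. Then demands, generations, and the sums $\sum_k(s^{\rm d}_{t,k}-s^{\rm c}_{t,k})$ are unique in every period.*

*Proof.* If $c_{t,j}\ne0$, apply Theorem 3.5 to $S=\{(t,j)\}$. If $c_{t,j}=0$, then (5) determines $y_{t,j}$. The last claim follows from (4). □

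Every element of $\Gamma(t,t')$ is of the form (1), so Corollary 3.6 contains Theorem 3.11 of Grübel et al. (2020). To see the difference, take any number of storages with a common efficiency $e$ and a common duration. Then (1) lists $2|T|-1$ factors, whereas we need only $1$, $e$, and $1/e$.

The exponent in Lemma 3.4 can exceed the number of storages, because a short storage can be used again after a step of a longer one.

**Example 3.7.** Let $T=\{0,\dots,7\}$. Two producers have constant costs $1$ and $8$ and capacities $10$. One consumer has $p_t(x)=a_t-x$ with $a=(2,2,2,12,2,24,14,23)$. Two initially empty storages have efficiency $e=1/2$, power $4$, and capacities $\bar\ell_1=2$ and $\bar\ell_2=12$.

**Table 2.** Solutions of Example 3.7 for $0\le\varepsilon\le1/2$. No storage charges and discharges in the same period.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
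| $\pi_t$ | 1 | 1 | 1 | 2 | 1 | 8 | 4 | 8 |
| $d_t$ | 1 | 1 | 1 | 10 | 1 | 16 | 10 | 15 |
| $y_{t,1}$ | 5 | 5 | $5+8\varepsilon$ | 10 | 9 | 10 | 10 | 10 |
| $y_{t,2}$ | 0 | 0 | 0 | 0 | 0 | 0 | 0 | $1-\varepsilon$ |
| $s^{\rm d}_{t,1}-s^{\rm c}_{t,1}$ | 0 | 0 | $-8\varepsilon$ | $4\varepsilon$ | $-4$ | 2 | $-2\varepsilon$ | $\varepsilon$ |
| $s^{\rm d}_{t,2}-s^{\rm c}_{t,2}$ | $-4$ | $-4$ | $-4$ | $-4\varepsilon$ | $-4$ | 4 | $2\varepsilon$ | 4 |

Conditions (6) hold with $\delta_{t,1}=2$ for $t\le4$, $\delta_{t,1}=8$ for $t\ge5$, and $\delta_{t,2}=4$. The cost ratio is $e^{-3}$, and the total output of neither producer is unique.

The graph $G$ also gives an exact ex-post test, which replaces the sufficient condition in Theorem 3.17 of Grübel et al. (2020). It is the usual residual-cycle test for network flows. A simple cycle of $G$, together with a direction of traversal, is *augmenting* for $z$ if all its arcs are tight, the variables of its forward arcs are below their upper bounds, and those of its backward arcs are positive.

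**Proposition 3.8.** *Suppose all prices are positive and let $z$ be a solution. Then $z$ is the only solution if and only if it has no augmenting cycle. Moreover, $y_{t,j}$ is unique if and only if no augmenting cycle contains its arc.*

*Proof.* On a cycle of tight arcs, every storage node is joined by tight arcs of its storage to a tight charging or discharging arc. Its multiplier is therefore positive.

If $\tilde z\ne z$ is a solution, then $f\ne0$, since $f=0$ implies $\Delta y=\Delta s^{\rm c}=\Delta s^{\rm d}=0$ and hence $\Delta\ell=0$. Every cycle in the decomposition of $f$ is augmenting. If $\Delta y_{t,j}\ne0$, one of them contains the arc of $y_{t,j}$.

Conversely, send a small flow around an augmenting cycle and convert it into changes of the variables by Table 1. This preserves all equations and bounds as well as (5) and (6). We obtain another solution, which differs from $z$ on every arc of the cycle. □

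## 4. Multiplicity of Generation

We now show that every ratio in $\Gamma_\infty\setminus\{1\}$ can cause multiplicity. In all constructions, the storages start empty and have $\bar s_k=1$, so that $\bar\ell_k=\rho_k$. We first prescribe positive prices and afterward choose a market that has these prices.

Given a price vector, two periods are *linked* if some storage has two optimal operations whose net discharges $s^{\rm d}_t-s^{\rm c}_t$ differ in exactly these two periods. Two periods are *connected* if they are equal or joined by a sequence of links.

**Lemma 4.1.** *Let $a\ne b$ be connected. Let the costs satisfy $c_{a,j}=\pi_a$ and $c_{b,j'}=\pi_b$, and suppose that in every period some cost is at most the price. Then there are generation capacities and one consumer with linear inverse demand such that $\pi$ is an equilibrium price vector, all demands are positive, and the generations of two solutions differ exactly in $(a,j)$ and $(b,j')$.*

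*Proof.* Let $F$ be the product of the sets of optimal operations of all storages. It is a polytope. Let $L\subseteq\mathbb R^T$ be the image of $\operatorname{span}(F-F)$ under

$$\Delta\mapsto\Big(\pi_t\sum_{k\in K}(\Delta s^{\rm d}_{t,k}-\Delta s^{\rm c}_{t,k})\Big)_{t\in T}.$$

A link gives a vector in $L$ with exactly two nonzero entries. They sum to zero because optimal operations have equal profits. Adding suitable multiples of these vectors shows that $L$ contains the vector with entries $-1$ in $a$, $1$ in $b$, and $0$ elsewhere.

Choose operations in the relative interior of $F$. Give every producer the capacity $2|K|+2$. Let it generate its full capacity, half of it, or nothing, according to whether its cost is below, equal to, or above the price. Define $d_t$ by (4), so that $d_t\ge1$, and put $p_t(x):=\pi_t+d_t-x$. This is an equilibrium.

For small $\varepsilon>0$ we can move within $F$ so that the total net discharge falls by $\varepsilon/\pi_a$ in $a$, rises by $\varepsilon/\pi_b$ in $b$, and is otherwise unchanged. Compensating by $y_{a,j}$ and $y_{b,j'}$ gives a second equilibrium. □

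An action $(s^{\rm c},s^{\rm d})\in[0,1]^2$ of storage $k$ in period $t$ is *compatible* with a value $\delta>0$ if it satisfies (6a) and (6b) for this value. Equivalently, it maximizes

$$\pi_t(s^{\rm d}-s^{\rm c})+\delta(e_ks^{\rm c}-s^{\rm d}). \tag{10}$$

The action is *marginal* for $\delta$ if it is $(1/2,0)$ and $\pi_t=e_k\delta$, or if it is $(0,1/2)$ and $\pi_t=\delta$. Marginal actions are compatible.

**Lemma 4.2.** *Suppose an optimal operation of storage $k$ is marginal for the same $\delta$ in periods $a<b$ and satisfies $0<\ell_{u,k}<\rho_k$ for $a\le u<b$. Then $a$ and $b$ are linked.*

*Proof.* Change the nonzero component of the action in $a$ so that the state of charge rises by $\varepsilon$. Change the one in $b$ so that it falls by $\varepsilon$ again. This is feasible for small $\varepsilon>0$, and the profit changes by $-\delta\varepsilon+\delta\varepsilon=0$. □

A *word* is a finite sequence of prices, and $|w|$ is the length of the word $w$. The *buffer* $B_k(\delta)$ consists of $\lceil\rho_k/e_k\rceil$ periods with price $e_k\delta$ followed by $\lceil\rho_k\rceil$ periods with price $\delta$. During a buffer, storage $k$ can move from any state of charge to any other by actions compatible with $\delta$.

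**Lemma 4.3.** *Suppose the price vector contains $B_k(\delta)\,w\,B_k(\delta)$ as a block of consecutive periods, where $2|w|<\rho_k$. Then any two periods of $w$ with prices in $\{e_k\delta,\delta\}$ are linked.*

*Proof.* Take an optimal operation of $k$ and replace it within the block by the following actions compatible with $\delta$. In the first buffer, move to the state $\rho_k/2$. In $w$, use marginal actions in the two given periods and arbitrary compatible actions otherwise. In the second buffer, move to the state in which the original operation leaves the block.

A period changes the state by at most one, so the state stays in $(0,\rho_k)$ during $w$. The sum of (10) over the block equals the profit in the block plus $\delta$ times the total change of the state. This change is the same for both operations, and the new one maximizes every summand. It is therefore optimal, and Lemma 4.2 applies. □

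We first treat homogeneous fleets.

**Lemma 4.4.** *Let $K=\{1,\dots,n\}$ have the common efficiency $e$. There are durations such that, for all $c>0$ and all integers $0\le m\le2^n-1$, some price vector with entries at least $c$ has two connected periods with prices $c$ and $ce^{-m}$.*

*Proof.* We construct words $w_r(m,c)$ for $0\le r\le n$ and $0\le m\le2^r-1$. Their entries are at least $c$, and their lengths are bounded by a number $L_r$ independent of $m$ and $c$. Each has two marked periods, with prices $c$ and $ce^{-m}$, that are connected in *every* price vector containing the word.

For $m=0$, take one period with price $c$ and mark it twice. This settles $r=0$ with $L_0=1$.

For $r\ge1$, put $\rho_r:=4L_{r-1}+1$. If $m\ge1$, write $m=m'+1+m''$ with $0\le m',m''\le2^{r-1}-1$. With $\delta:=ce^{-m'-1}$, define

$$w_r(m,c):=B_r(\delta)\;w_{r-1}(m',c)\;w_{r-1}(m'',\delta)\;B_r(\delta).$$

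All entries are at least $c$, and the length is at most $L_r:=2L_{r-1}+4\lceil\rho_r/e\rceil$. The marked periods of the first inner word have prices $c$ and $e\delta$. Those of the second have prices $\delta$ and $ce^{-m}$. By Lemma 4.3, storage $r$ links the marked periods with prices $e\delta$ and $\delta$. The remaining two marks are thus connected, and we keep them. □

For heterogeneous fleets, two storages can take turns indefinitely. One of them stays strictly between its bounds while the other reaches a bound and changes its multiplier. Lemma 3.3 excludes this for equal efficiencies.

**Lemma 4.5.** *Suppose the fleet is heterogeneous. There are durations and a constant $\kappa$, depending only on the efficiencies, with the following property. For all $c>0$ and $\gamma=\Pi(\nu)>1$, some price vector with at most $\kappa\|\nu\|_1$ entries, all at least $c$, has two connected periods with prices $c$ and $\gamma c$.*

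*Proof.* Let storage 1 have the largest and storage 2 the smallest efficiency. Choose positive integers $P$, $Q$, and $M$ with

$$Pe_2<Q<Pe_1,\qquad M>3P,\qquad M\ge4\lceil5/e_2\rceil+2.$$

Put $h:=\lceil M/e_2\rceil$, so that $M\le he_k\le h$ for all $k$. The durations are $\rho_1=\rho_2:=4h$ and $\rho_k:=5$ for all other $k$. Let $\Omega:=[M,4h-M]^2$.

We build the prices together with operations and multipliers for storages 1 and 2. Their current multipliers $(\delta^1,\delta^2)$ always satisfy

$$c/e_2\le\delta^1\le\delta^2\le\delta^1/e_2. \tag{11}$$

Under (11), the following three types of periods have prices at least $c$ and actions compatible with $\delta^1$ and $\delta^2$.

| Type | Price | Actions | Change of $(\ell_1,\ell_2)$ |
|---|---|---|---|
| $U$ | $c$ | both charge 1 | $(e_1,e_2)$ |
| $V_\sigma$, $\sigma\in[0,1]$ | $\delta^2$ | storage 1 discharges 1, storage 2 discharges $\sigma$ | $(-1,-\sigma)$ |
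| $W_\tau$, $\tau\in[0,1]$ | $\delta^1$ | storage 1 discharges $\tau$, storage 2 is idle | $(-\tau,0)$ |

*Step 1: Steering with fixed multipliers.* A round consists of $P$ periods $U$, $Q$ periods $V_\sigma$, and $P$ periods $W_\tau$. It changes the states by

$$(Pe_1-Q-P\tau,\ Pe_2-Q\sigma).$$

Since $0<Pe_1-Q<P$ and $0<Pe_2<Q$, these vectors fill a neighborhood of the origin. A round has fewer than $M$ periods, so a round starting in $\Omega$ keeps both states in $(0,4h)$. By following a line segment, we can thus steer from any point of $\Omega$ to any other without touching a bound. The number of periods needed is bounded in terms of the efficiencies.

*Step 2: Changing one multiplier.* Suppose the states lie in $\Omega$ and we want to change $\delta^k$, $k\in\{1,2\}$, to a new value for which (11) still holds.

To raise $\delta^k$, steer storage $k$ to $4h-he_k$ and the other storage to $2h$. After $h$ periods $U$, storage $k$ is full, so (6c) allows the increase. Then append $h$ periods $V_1$ for the new multipliers.

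To lower $\delta^k$, steer storage $k$ to $h$ and the other storage to $2h$. After $h$ periods $V_1$, storage $k$ is empty, so (6c) allows the decrease. Then append $h$ periods $U$.

In both cases the states end in $\Omega$. The other storage keeps its multiplier and, after the steering, remains in $[h,3h]$.

*Step 3: Coupling the two storages.* Let

$$\Lambda:=\{e_1/e_2\}\cup\{1/e_k:k\ne1\}\subseteq(1,1/e_2].$$

If $\delta^2/\delta^1\in\Lambda\cup\{1\}$, we steer to $(2h,2h)$ and append a *coupling word* as follows.

- If $\delta^2=\delta^1$, it is one period with price $\delta^1$ in which both storages discharge $1/2$.
- If $e_2\delta^2=e_1\delta^1$, it is one period with this price in which both charge $1/2$.
- If $e_2\delta^2=\delta^1$, it is one period with this price in which storage 1 discharges $1/2$ and storage 2 charges $1/2$.
- If $e_k\delta^2=\delta^1$ with $k\notin\{1,2\}$, it is $B_k(\delta^2)\,(\delta^1,\delta^2)\,B_k(\delta^2)$. Storages 1 and 2 act as in $W_{1/2}$ at price $\delta^1$ and as in $V_{1/2}$ at price $\delta^2$.

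A coupling word has at most $M$ periods, so the states stay in $\Omega$. It contains a marginal period of storage 1 and one of storage 2 that are connected. In the first three cases these periods coincide. In the last case they are the two middle periods, which are linked by Lemma 4.3. All prices are at least $c$ by (11).

*Step 4: Assembling the prices.* Since $e_1=(e_1/e_2)/(1/e_2)$, we can write $\gamma=g_1\cdots g_r$ with $r\le2\|\nu\|_1$, where each $g_i$ or its inverse lies in $\Lambda$. Put the factors larger than one first. Let $v_0:=c/e_2$ and $v_i:=g_iv_{i-1}$. Since $\gamma>1$, we have $v_i\ge v_0$ for all $i$.

The multipliers start at $(v_0,v_0)$ and, for $i=1,\dots,r$, pass through

$$\big(\min\{v_{i-1},v_i\},\max\{v_{i-1},v_i\}\big)\quad\text{and then}\quad(v_i,v_i).$$

All these pairs satisfy (11) and have their ratio in $\Lambda\cup\{1\}$. Consecutive pairs differ in exactly one component.

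Begin with $h$ periods $U$, which lead from $(0,0)$ into $\Omega$. For every pair append a coupling word by Step 3, and pass to the next pair by Step 2. Directly after the first and after the last coupling word, insert one period with price $e_2\delta^2$ in which storage 1 charges $1$ and storage 2 charges $1/2$. These actions are compatible and keep the states in $\Omega$. Call the two inserted periods $a$ and $b$. Their prices are $c$ and $\gamma c$, and storage 2 is marginal in both. Finally, steer to $(h,h)$ and empty both storages by $h$ periods $V_1$.

Both operations are feasible and satisfy (6), so they are optimal. From one coupling word to the next, one storage keeps its multiplier and touches no bound. Lemma 4.2 links its marginal periods in the two words. It also links $a$ to the first coupling word and $b$ to the last. Hence $a$ and $b$ are connected.

There are $2r+1\le5\|\nu\|_1$ pairs of multipliers. Each accounts for a number of periods that is bounded in terms of the efficiencies, which gives $\kappa$. □

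We can now state the characterization.

**Theorem 4.6.** *Fix the set $K$ and the efficiencies, and let $C$ be a finite nonempty set of positive numbers. The following statements are equivalent.*

*(i) No two different elements of $C$ have their ratio in the set $\Gamma_\infty$ of (2).*

*(ii) In every market that has these efficiencies, has all its costs in $C$, and satisfies Assumptions 1 and 2, the total generation $\sum_{(t,j):\,c_{t,j}=c}y_{t,j}$ is unique for each $c\in C$.*

*(iii) The conclusion of (ii) holds in those of these markets that have one producer of constant cost $c$ for each $c\in C$, one consumer with linear inverse demand, initially empty storages, and positive prices and demands.*

*Proof.* We have $\Gamma(t,t')\subseteq\Gamma_\infty$ in every market. Under (i), Theorem 3.5 thus applies to $S=\{(t,j):c_{t,j}=c\}$ and gives (ii). Clearly, (ii) implies (iii).

Suppose (i) fails. Since $\Gamma_\infty$ is closed under inversion, there are $c,\gamma c\in C$ with $1<\gamma\in\Gamma_\infty$. Lemma 4.4 or Lemma 4.5 gives a price vector with entries at least $c$ and connected periods with prices $c$ and $\gamma c$. By Lemma 4.1, there is a market as in (iii) in which the total output of the producer with cost $c$ is not unique. □

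The same constructions apply to the uniqueness of generation in each single period.

**Theorem 4.7.** *Fix the efficiencies and let $1<\gamma\in\Gamma_\infty$. There is a market with one producer, pairwise distinct positive costs $c_t$, linear inverse demand, initially empty storages, and positive prices and demands in which generation is not unique. In this market $c_b=\gamma c_a$ for two periods $a$ and $b$, and no other two costs have a ratio in $\Pi(\mathbb Z^K)$. For a heterogeneous fleet and $\gamma=\Pi(\nu)$, one can achieve $|T|\le\kappa\|\nu\|_1$.*

*Proof.* Take the prices and the connected periods $a,b$ from Lemma 4.4 or Lemma 4.5 with $c=1$. Put $c_a:=1$ and $c_b:=\gamma$. Choose the other costs one at a time in $(0,1)$, each time avoiding the countably many values whose ratio to an earlier cost lies in $\Pi(\mathbb Z^K)$. Then apply Lemma 4.1. □

In particular, for a heterogeneous fleet the bound $|T|-1$ in (1) cannot be replaced by any bound of order $o(|T|)$. Indeed, the ratio $(\min_ke_k)^{-m}$ causes multiplicity within $\kappa m$ periods, while each of its representations $\Pi(\nu)$ has $\|\nu\|_1\ge m$.

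## 5. Conclusion

We determined which ratios of positive costs can make generation ambiguous in a competitive market with storages when the horizon, the capacities, and the demands are arbitrary. For a common efficiency there are finitely many, and the largest exponent is exactly $2^{|K|}-1$. Otherwise, the entire group generated by the efficiencies matters.

The transition between the two cases is abrupt. With two storages of efficiency $1/2$, two producers with constant costs $1$ and $16$ always have unique total outputs. If one of the two efficiencies is changed by any amount, this fails in some market.

Two questions remain open. First, we do not have an exact a priori condition for a prescribed horizon or prescribed durations. Second, Lemma 3.3 uses time-independent storage bounds, a common limit for charging and discharging, and a single market price per period. It would be useful to know which horizon-independent bounds persist with self-discharge or with a transport network.
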